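# Distributed Spectrum Access with Imperfect Sensing: Logarithmic Regret on Every Traffic Sequence with Separated Idle Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cognitive radio network, $M$ transmitter–receiver pairs look for idle slots on $N$ channels, with error-prone detectors and no control channel. Liu, Zhao and Krishnamachari showed that the optimal system regret has logarithmic order when the channels are independent i.i.d. Bernoulli processes. We remove the probabilistic model of the primary traffic. The traffic may be any fixed binary sequence whose idle fractions converge to limits $\Theta\in(0,1)^N$, with a gap after the $M$th largest limit $\theta_M$. For an informative detector with known, independent errors and false alarm probability $\epsilon>0$, one deterministic decentralized policy has regret $(C(\Theta)+o(1))\log T$ on every such sequence. Here $C(\Theta)$ is the constant in their genie-aided lower bound for i.i.d. traffic. We prove a matching lower bound for fixed sequences when the $M$ largest limits are distinct and $(1-\epsilon)\theta_M\le1-2\epsilon$. The policy draws its sampling times from its own false alarms. With perfect sensing, no deterministic policy has even sublinear regret on all these sequences.

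## I. INTRODUCTION

We study secondary users who share licensed channels without exchanging messages. In every slot each transmitter senses one channel and sends a packet if the channel appears idle. The packet is delivered and acknowledged only if the channel is truly idle and no other user transmits on it. A transmitter must also keep its receiver tuned to the same channel, and each control packet sent for this purpose displaces a data packet. Performance is measured by the system regret, the throughput lost relative to a collision-free use of the $M$ best channels.

Liu, Zhao and Krishnamachari [1] proved that the optimal regret in this problem is of order $\log T$. Their theorem assumes that channel states are independent across slots and channels, and it leaves the leading constant open. Primary traffic, however, may be bursty, periodic or correlated across channels. This matters because a policy with logarithmic regret visits an apparently poor channel only about $\log T$ times. A good channel that is busy at those times looks poor, and so few slots have no effect on its idle fraction. Random visiting times would help, but the receiver must know them, and announcing them consumes throughput.

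In this paper, we show that logarithmic regret needs no stochastic assumption on the traffic. It suffices that the idle fractions converge in $(0,1)$, with a gap after the $M$th best channel. On every such sequence our policy attains the constant of the genie-aided lower bound in [1], however slow the convergence. It uses neither private coins nor a shared seed. Under the two conditions stated in the abstract, no policy with subpolynomial regret on all such sequences has a smaller worst-case constant. For random traffic with such limits, the result holds almost surely under ergodicity, and in expectation for finite-state Markov and hidden Markov models with unknown dynamics.

The guarantees are asymptotic, and the traffic must not react to the secondary users. The users have IDs and know $M$ and the detector's error probabilities. Unlike the policy of [1], ours does not share the best channels equally from slot to slot.

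**Related Work** The centralized lower bounds for i.i.d. rewards are due to [2], [3], and a decentralized policy of logarithmic order was given in [4]. When collisions are observed, they can carry messages [5], and the centralized constant is attainable [6]. When they are not observed, [7] obtains logarithmic regret with additional logarithmic terms for coordination. These works assume i.i.d. rewards and have no receiver to keep synchronized.

For Markov channels, [8]–[10] obtain logarithmic regret when bounds on the system parameters are supplied, and slightly faster growth otherwise. The decentralized case is treated in [9]. For a single player, polylogarithmic regret on fixed sequences with a persistent gap is proved in [11], which is the closest predecessor of our traffic model. Logarithmic regret under a self-bounding condition is proved in [12]. Neither gives the Lai–Robbins constant. For several players and unrestricted sequences, square-root regret is attainable without collision information or shared randomness [13].

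Our policy borrows several ideas. Acknowledged control packets come from [1], signaling by collisions from [5], and exploring only at the expense of the weakest selected channel from [6]. Sizing a batch from a pilot estimate appears in [14]. Extracting randomness from partly fixed bits by linear maps and modular sums goes back to [15], [16].

**Notation** Let $x^+=\max\{x,0\}$. Let $I(x,y)$ be the K-L distance between Bernoulli distributions with means $x$ and $y$. Logarithms are natural.

## II. NETWORK MODEL

There are $N$ channels and $M$ users, with $1\le M<N$. The state of channel $n$ in slot $t$ is $s_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$. The whole array $s$ is fixed in advance and unknown to the users. We call $s$ *regular* with limit $\Theta=(\theta_1,\dots,\theta_N)$ if

$$\bar s_n(T)=\frac1T\sum_{t\le T}s_n(t)\longrightarrow\theta_n\in(0,1)\quad\text{for all }n,$$

and the $M$th largest limit exceeds the $(M+1)$th. For the analysis, label the channels so that $\theta_1\ge\dots\ge\theta_M>\theta_{M+1}\ge\dots\ge\theta_N$. Put $A^*=\{1,\dots,M\}$ and $\theta_0=1$.

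Before each slot, a user chooses a channel and decides whether to send data, send control information, or stay silent. Its detector then outputs $D=1$ (idle) or $D=0$ (busy). With $a=1-\epsilon$,

$$\Pr(D=1\mid\text{idle})=a,\qquad \Pr(D=1\mid\text{busy})=\delta .$$

Detection errors are independent across users and slots and are unaffected by secondary transmissions. Unless stated otherwise, we assume $\epsilon>0$ and $0\le\delta<a$. A user transmits only when $D=1$, which keeps the probability of interfering with an active primary user at most $\delta$.

A packet is delivered if its channel is idle and nobody else transmits there. Each delivered packet is followed by an error-free ACK. We write $K=1$ if an ACK is received and $K=0$ otherwise.

## III. PROBLEM FORMULATION

Users have IDs $1,\dots,M$ and a common slot count. They know $M,N,\epsilon,\delta$, but not the horizon. As in [1], a decentralized policy must select each user's channel from information common to its transmitter and receiver, namely past ACKs and delivered control packets. A control packet takes a whole slot and earns no reward. We need it to carry only one bit.

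Let $Y(t)$ be the number of data packets delivered in slot $t$. The system regret on a regular sequence is

$$R_T(s)=a\sum_{t\le T}\sum_{n\in A^*}s_n(t)-\mathbb E\sum_{t\le T}Y(t).$$

The expectation is over detection errors and any randomization of the policy. For large $T$, the set $A^*$ is also the best set of $M$ channels in hindsight. Averaging $R_T(s)$ over i.i.d. traffic gives exactly the regret of [1]. A policy is *uniformly good* if, for every regular $s$ and every $c>0$, we have $R_T(s)\le T^c$ for all large $T$.

Suppose that a non-silent user is alone on a channel that is idle with probability $\theta$. Its observation $O=(D,K)$ has law

$$P_\theta(1,1)=a\theta,\qquad P_\theta(1,0)=\delta(1-\theta),\qquad P_\theta(0,0)=\epsilon\theta+(1-\delta)(1-\theta).$$

The middle outcome is omitted if $\delta=0$. Let $G(x,y)$ be the K-L distance from $P_x$ to $P_y$, and let $\mu_n=a\theta_n$. Define

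$$C(\Theta)=\sum_{n>M}\frac{\mu_M-\mu_n}{G(\theta_n,\theta_M)},\qquad 
C_-(\Theta)=\sum_{n>M}\frac{\mu_M-\mu_n}{\max\{G(\theta_n,\theta_M),\,I(\theta_n,\theta_M)/2\}}.$$

The first constant is that of [1, Lemma 1], which concerns a controller sensing $M$ different channels. The second allows for several detectors on one channel.

## IV. OPTIMAL CONSTANT OF THE SYSTEM REGRET

In this section, we state the main result and give its lower bound.

**Theorem 1:** There is a deterministic decentralized policy such that, for every regular sequence $s$ with limit $\Theta$,

$$\lim_{T\to\infty}\frac{R_T(s)}{\log T}=C(\Theta).\tag{1}$$

If $\theta_{M-1}>\theta_M$ and $(1-\epsilon)\theta_M\le1-2\epsilon$, then every uniformly good policy has $\limsup_T R_T(s)/\log T\ge C(\Theta)$ on some regular sequence with limit $\Theta$.

*Proof:* The lower bound does not follow from the classical one. A bound that holds for each sequence separately need not hold on average, and almost sure regret on i.i.d. sequences can grow arbitrarily slowly [17]. We use the following lemma.

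**Lemma 1:** Let $\epsilon\le1/2$ and $\theta_{M-1}>\theta_M$. Allow the users to randomize jointly, pool all past observations, and ignore synchronization. If the policy is uniformly good, then

$$\limsup_{T\to\infty}\frac{R_T(s)}{\log T}\ge C_-(\Theta)$$

for almost every $s$ whose entries are independent with means $\Theta$.

*Proof:* See Appendix A. ∎

It remains to compare the constants. For $x<y$, discarding the detection outcome gives

$$G(x,y)\ge I(ax,ay)=\int_x^y\frac{a(u-x)}{u(1-au)}\,du,\qquad\text{while}\qquad I(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du.$$

The ratio of the integrands is $a(1-u)/(1-au)$, which is at least $1/2$ when $au\le1-2\epsilon$. Hence $\mu_M\le1-2\epsilon$ implies $C_-=C$. It also implies $\epsilon<1/2$, so Lemma 1 applies.

The policy attaining (1) is constructed in Sec. V. ∎

The conditions for optimality hold, for instance, in the example of [1, Fig. 4], where $\epsilon=0.0854$ and $\theta_M=0.8$. At the end of Appendix A we show that, if $\epsilon=\delta=0$, no deterministic policy has sublinear regret on all regular sequences.

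## V. THE DECENTRALIZED POLICY

In this section, we construct a policy $\pi^*$ that satisfies (1).

Each user $i$ holds a set $A_i$ of $M$ channels, initially arbitrary and known to both ends of its link. Each user gathers only a $1/M$ share of the evidence needed against the channels outside its set. This suffices because a common wrong set survives only if all $M$ users are misled. Different sets that overlap are exposed by collisions. If the sets are disjoint, every good channel is tested by somebody.

Time is divided into epochs $k=1,2,\dots$. Every epoch has the same number of *frames*, depending only on $M$ and $N$. A frame of epoch $k$ has $\ell=\ell_k$ slots, numbered $0,\dots,\ell-1$, where

$$\ell_k=\text{the least prime not below }\;5Nk^3+\exp\big(Mk^2/2-k^{3/2}\big).\tag{2}$$

In each frame, a public rule assigns to every $M$-set $A$ a bijection $\sigma_A$ from users to $A$. By default, $\sigma_A$ follows a fixed public order of the channels. The *home* of user $i$ is $\sigma_{A_i}(i)$. Users are never silent, and they send data at home unless told otherwise. The policy has four basic operations.

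*Extraction.* From the ACK record $K_0,\dots,K_{\ell-1}$ of one frame, both ends compute

$$U_j=\sum_{t=0}^{\ell-1}K_t\,t^j \bmod \ell,\qquad j=1,\dots,5Nk^3.\tag{3}$$

False alarms make these numbers nearly independent and uniform. A separate group of $k^3$ of them is reserved for each of the at most $5N$ batches that the user may take in the epoch.

*Batch.* For a batch of size $m\le k^3$ on channel $n$, let $h=\lfloor\ell/m\rfloor$. Let $U'_0,\dots,U'_{m-1}$ be the first $m$ numbers of its group. Both ends visit channel $n$ in slots $jh+(U'_j\bmod h)$, for $0\le j<m$, and stay home in the other slots.

*Estimation.* Let $X=(D-\delta)/(a-\delta)$, whose mean is the channel state. An *estimate* is an average of $X$. A transmitter that stays on one channel for a whole frame *detects interference* if $\sum_t(K_t-aX_t)\le-\ell/k$.

*Relay.* A relay takes one frame, in which everybody stays home. The transmitter reports its current discrete decisions in a fixed format of $O(\log(k+1))$ bits. It repeats each bit until it is acknowledged and then resumes data. If the message is incomplete when the frame ends, both ends know this. They then stay home for the rest of the epoch and keep their set. Thus the two ends are always synchronized.

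The full policy is given in Fig. 1.

---

**Fig. 1. Epoch $k$ of the policy $\pi^*$ for user $i$.** The user starts unflagged. Ties are broken by the public order.

1. **Check.** There is one frame for each channel $n$ and each pair $c,c'\in\{0,\dots,M-1\}$. The default $\sigma_A$ is rotated by $c$ if $n\in A$, and by $c'$ otherwise. The user is flagged if it detects interference in any of these frames. It estimates each channel of $A_i$ from the first frame spent there. Let $y$ be the smallest estimate and $w$ the corresponding channel.

2. **Extract.** There are $M$ frames. User $i$ computes (3) from the $i$th.

3. **Pilot.** There are $N$ frames. In frame $n$, if $n\notin A_i$, take a batch of size $\lceil\sqrt k\rceil$ on channel $n$ and form an estimate $x_n$. The user is flagged unless $0<x_n<y<1$ for all these $n$. An unflagged user sets
$$\hat G_n=G(x_n,y),\qquad L_n=0,\qquad m_n=\lceil k/\hat G_n+\sqrt k\rceil,$$
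and is flagged if some $m_n>k^2$. Relay.

4. **Test.** There are two passes. Each has one frame for every triple $(j,n,v)$ of a user and two channels. In that frame, $\sigma_A(j)=n$ if $n\in A$, and $\sigma_A(j)=v$ if $n\notin A$ and $v\in A$. The remaining assignments follow the public order.

   In frame $(i,n,w)$ with $n\notin A_i$, an unflagged user $i$ takes a batch of size $m_n$ on channel $n$. For each observation $O$ of the batch, it adds $\log(P_{x_n}(O)/P_y(O))$ to $L_n$.

   After the first pass, an unflagged user resets $m_n=\lceil2(k-L_n)^+/\hat G_n+\sqrt k\rceil$ and is flagged if some $m_n>k^2$. After the second pass, it is flagged if some $L_n<k$. Each pass ends with a relay.

5. **Survey.** There are $N$ frames. A flagged user takes a batch of size $k^3$ on channel $n$ in frame $n$, and selects the $M$ channels with the largest estimates. If this set differs from $A_i$, the user becomes a *caller*. Relay.

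6. **Alarm.** There are $N$ frames. Callers spend all of frame $n$ on channel $n$. The other users stay home and check for interference. Relay.

7. **Update.** There are $N$ frames. Callers, and users who detected interference in step 6, take a fresh survey as in step 5. Relay. A delivered survey result becomes $A_i$ for the next epoch.

---

**Theorem 2:** The policy $\pi^*$ satisfies (1) for every regular sequence.

*Proof:* Fix a sufficiently small $\eta>0$. Call an epoch *typical* if, in each of its frames, the idle fraction of every channel $n$ is within $\eta$ of $\theta_n$. This is a property of $s$ alone.

The next two lemmas hold for all $k$ beyond a threshold that depends on $\eta$, $\Theta$ and the model parameters, but not otherwise on $s$. The same is true of their constants. Constants multiplying $\eta$ do not depend on $\eta$.

**Lemma 2:** In a typical epoch $k$, the probability that some user ends with a set other than $A^*$ is $O(e^{-ck^3})$ if all users start with $A^*$, for some $c>0$. For any other starting sets, it is at most $e^{-Mk}+O(e^{-ck^3})$.

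**Lemma 3:** If all users start a typical epoch $k$ with $A^*$, its expected regret is $MC(\Theta)k+O(\eta k)$. The expected regret of any initial part of the epoch is $O(k)$ in absolute value.

*Proof:* See Appendix B for both lemmas. ∎

Let $q_k$ be the probability that some set differs from $A^*$ at the start of epoch $k$. Let $\chi_k$ indicate that epoch $k$ is not typical. By Lemma 2, for large $k$,

$$q_{k+1}\le e^{-Mk}q_k+O(e^{-ck^3})+\chi_k.\tag{4}$$

The regret of epoch $j$ is always $O(\ell_j)$ in absolute value. So if $T$ lies in epoch $k$, Lemma 3 gives

$$\Big|R_T(s)-C(\Theta)\frac{Mk^2}{2}\Big|\le O(\eta k^2)+O(k)+O\Big(\sum_{j\le k}\ell_j(q_j+\chi_j)\Big).\tag{5}$$

By (2) and Bertrand's postulate, epoch $k$ starts at time $o(\ell_k)$ and ends at time $O(\ell_k)$. Moreover, $\log T=Mk^2/2+O(k^{3/2})$ throughout the epoch. Each frame thus covers at least a constant fraction of the time elapsed at its end. Convergence of $\bar s_n$ therefore gives $\chi_k=0$ for all large $k$.

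Put $f(k)=Mk(k-1)/2$. Multiplying (4) by $e^{f(k+1)}$ and summing yields $q_k=O(e^{-f(k)})$. Since $\ell_ke^{-f(k)}=O(e^{Mk/2-k^{3/2}})$, the last sum in (5) is bounded. Divide (5) by $\log T$, let $T\to\infty$, and then let $\eta\to0$. ∎

If the IDs are assigned by a uniformly random permutation, each user receives exactly $1/M$ of the expected throughput. This is fairness in expectation only, and is weaker than the time sharing in [1].

## VI. EXTENSION TO RANDOM TRAFFIC WITH MEMORY

In this section, the traffic is a random array $S$, independent of the detector noise. It may be dependent across both slots and channels. The policy is unchanged.

**Theorem 3:** Let $\Theta\in(0,1)^N$ with $\theta_M>\theta_{M+1}$.

(i) If $S$ is stationary and ergodic with means $\Theta$, then $R_T(S)/\log T\to C(\Theta)$ almost surely under $\pi^*$.

(ii) Suppose that, for every $\eta>0$, there is $\gamma>1$ such that

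$$\Pr\big(\max_n|\bar S_n(t)-\theta_n|>\eta\big)=O(t^{-\gamma}).\tag{6}$$

Then $\mathbb E R_T(S)/\log T\to C(\Theta)$ under $\pi^*$.

*Proof:* Part (i) follows from the ergodic theorem and Theorem 2.

For (ii), every frame endpoint in epoch $k$ lies between $\ell_k$ and $O(\ell_k)$, except the start of the epoch, which is $o(\ell_k)$. Apply (6) at these endpoints with a small constant multiple of $\eta$. This gives $\mathbb E\chi_k=O(\ell_k^{-\gamma})$ for some $\gamma>1$.

Inequalities (4) and (5) hold for every binary array, with regret measured against $A^*$, so we may average them. Since $\gamma>1$, both $\sum_ke^{f(k+1)}\mathbb E\chi_k$ and $\sum_k\ell_k\mathbb E\chi_k$ converge. Hence $\mathbb Eq_k=O(e^{-f(k)})$, and the proof of Theorem 2 concludes as before. ∎

Condition (6) holds with exponential decay for i.i.d. traffic and for any function of an irreducible finite Markov chain [18, Sec. 3.1]. In the model of [1], Theorem 3 therefore shows that the genie-aided constant is attained by a decentralized policy. For Markov traffic it gives the same constant, whatever the mixing time.

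## VII. CONCLUSION

Logarithmic regret under imperfect sensing requires only that the idle fractions converge in $(0,1)$ and that the $M$ best channels be separated from the rest. False alarms give each transmitter and its receiver enough common randomness to sample any such traffic. The constant attained is that of the i.i.d. genie-aided bound, and it is optimal under the conditions of Theorem 1. We have not determined the optimal constant outside those conditions, or the weakest rate that can replace (6).

## APPENDIX A. PROOF OF LEMMA 1

We use one martingale bound repeatedly. Suppose a martingale $H_T$, with $H_0=0$, has increments bounded in absolute value by $bJ_t$, where $J_t\in\{0,1\}$ is predictable. Then, for $\xi,z>0$,

$$\Pr\Big(\sup_T\big(|H_T|-\xi\textstyle\sum_{t\le T}J_t\big)>z\Big)\le2e^{-2\xi z/b^2}.\tag{7}$$

Indeed, $\exp(\pm\lambda H_T-\lambda^2b^2\sum_{t\le T}J_t/2)$ is a supermartingale by Hoeffding's lemma. Apply the maximal inequality with $\lambda=2\xi/b^2$.

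**Step 1: Reduction to channel counts.** Let $\mathbb P$ be the joint law of i.i.d. traffic with means $\Theta$ and the run of the policy. Let $B_t$ be the set of channels chosen in slot $t$, and define

$$V_T=a\sum_{t\le T}\Big(\sum_{n\in A^*}s_n(t)-\sum_{n\in B_t}s_n(t)\Big),\qquad 
W_T=\sum_{t\le T}\Big(\sum_{n\in A^*}\mu_n-\sum_{n\in B_t}\mu_n\Big).$$

If $r\ge1$ non-silent users choose an idle channel, a packet is delivered with probability $ra\epsilon^{r-1}$. This is at most $a$ because $\epsilon\le1/2$. Thus $R_T(s)\ge\mathbb E[V_T\mid s]$.

The martingale $V_T-W_T$ has bounded increments. They vanish unless $B_t\ne A^*$, in which case $W_T$ increases by at least $\mu_M-\mu_{M+1}$. By (7), for each $\xi\in(0,1)$ there is a variable $\Xi\ge0$ with an exponential tail such that $V_T\ge(1-\xi)W_T-\Xi$ for all $T$. Therefore

$$R_T(s)\ge(1-\xi)\mathbb E[W_T\mid s]-\mathbb E[\Xi\mid s].\tag{8}$$

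Uniform goodness gives $\mathbb E[W_T\mid s]=O(\sqrt T)$ almost surely. Hence $\sum_jW_{2^j}/2^j<\infty$, and by monotonicity $W_T=o(T)$, almost surely. In particular, each channel $n>M$ is chosen in $o(T)$ slots.

**Step 2: Change of measure.** Fix $n>M$ and $y\in(\theta_M,\theta_{M-1})$. Let $\Theta'$ be $\Theta$ with $\theta_n$ replaced by $y$. Define $\mathbb P'$, $V'_T$ and $W'_T$ as above, using $\Theta'$ and its best set $A'=\{1,\dots,M-1,n\}$. Let $r_T(s)$ be the regret against $A'$. It depends only on the first $T$ slots of $s$. Let $\Lambda_T$ be the likelihood ratio, of $\theta_n$ against $y$, of all observations on channel $n$ up to time $T$.

Define a third law $\mathbb Q$ by generating traffic and a run under $\mathbb P$, and then redrawing the states of channel $n$:

- If nobody chose $n$ in slot $t$, draw $s_n(t)$ independently with mean $y$.
- Otherwise, draw $s_n(t)$ from its posterior given that slot's observations, with prior mean $y$.

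The run has the same law under $\mathbb Q$ and $\mathbb P$. By Step 1, the sequence is regular with limit $\Theta'$ almost surely under $\mathbb Q$. Given the observations, the states have the same conditional law under $\mathbb Q$ and $\mathbb P'$. So $d\mathbb Q/d\mathbb P'=\Lambda_T$ on the states and run up to time $T$.

Fix $c\in(0,1/3)$. Let $F_T$ be the event that channel $n$ is chosen in at most $T/2$ of the first $T$ slots. On $F_T$ we have $W'_T\ge a(y-\theta_M)T/2$. Put $d_T(s)=\mathbb E'[(W'_T/2-V'_T)^+\mid s]$, which also depends only on the first $T$ slots. Then

$$\tfrac14a(y-\theta_M)\,T\;\mathbb P'(F_T\mid s)\le r_T(s)+d_T(s).$$

By (7) and Jensen's inequality, $d_T$ has an exponential moment under $\mathbb P'$ that is bounded in $T$. Separating the cases $r_T>T^c$ and $d_T>T^c$ from the rest, we obtain

$$\mathbb P\big(F_T,\ \Lambda_T\le T^{1-2c}\big)\le\mathbb Q(r_T>T^c)+T^{1-2c}\Big(\mathbb P'(d_T>T^c)+O(T^{c-1})\Big).$$

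The first term tends to zero by uniform goodness, applied to $\mathbb Q$-almost every sequence. The second tends to zero by the exponential moment bound. Since $\mathbb P(F_T)\to1$,

$$\mathbb P\big(\log\Lambda_T>(1-2c)\log T\big)\to1.\tag{9}$$

**Step 3: The cost of information.** Let $u_n(T)$ count each slot with one user on channel $n$ once, and each slot with several users on it twice. Under $\mathbb P$, the increments of $\log\Lambda_T$ are bounded, and they vanish when $n$ is not chosen. Their conditional mean is at most $G(\theta_n,y)$ with one user. With several users it is at most $I(\theta_n,y)$, by data processing from the channel state.

Put $\bar G=\max\{G(\theta_n,y),I(\theta_n,y)/2\}$. By (7), $\sup_T(\log\Lambda_T-(\bar G+\xi)u_n(T))$ is finite almost surely. With (9), this shows that $u_n(T)\ge(1-3c)\log T/(\bar G+\xi)$ with probability tending to one.

The increment of $W_T$ in slot $t$ is at least

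$$\sum_{n\in B_t\setminus A^*}(\mu_M-\mu_n)+(M-|B_t|)\mu_M.$$

Here $M-|B_t|$ is at least the number of channels with several users. Hence $W_T\ge\sum_{n>M}(\mu_M-\mu_n)u_n(T)$.

Taking $c$ and $\xi$ small and $y$ close to $\theta_M$, we get $\mathbb P(W_T\ge C'\log T)\to1$ for every $C'<C_-(\Theta)$. Along a subsequence, the conditional probability of this event given $s$ tends to one almost surely. The lemma follows from (8), on letting $\xi\to0$ and $C'\to C_-(\Theta)$. ∎

*Perfect sensing.* Let $\epsilon=\delta=0$, and suppose a deterministic policy has sublinear regret on all regular sequences. Take $\Theta$ with distinct entries. Inequality (8) still holds, so on almost every i.i.d. sequence the policy chooses channel $N$ in $o(T)$ slots and its regret is bounded below. Take such a sequence, and rewrite channel $N$ in all other slots so that its idle fraction tends to some $y\in(\theta_M,\theta_{M-1})$. The run is unchanged, but the benchmark grows by $(y-\theta_M)T+o(T)$. This is a contradiction.

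## APPENDIX B. PROOFS OF LEMMAS 2 AND 3

Fix $s$, a typical epoch $k$, and the sets held at its start. Assume $6\eta<\min\{\theta_M-\theta_{M+1},\theta_N,1-\theta_1\}$. Call a probability *negligible* if it is $O(e^{-ck^3})$, where $c>0$ may change from line to line. Since $\ell=e^{O(k^2)}$, an event of negligible probability contributes $o(1)$ to the expected regret of the epoch.

### A. The Basic Operations

**Lemma 4:** The joint law of all users' numbers (3) is within negligible total variation distance of independent uniform variables on $\mathbb Z_\ell$, even conditionally on step 1.

*Proof:* Different users extract from different frames, in which the channel choices depend only on the starting sets. Their ACK records are therefore independent of each other and of step 1. It suffices to treat one user.

Let $b=5Nk^3$ and $\kappa=\theta_N/2$. The user's home channel is idle in at least $\kappa\ell$ slots of the frame. In those slots the $K_t$ are independent Bernoulli variables with a common mean $\rho\in[a\epsilon^{M-1},a]\subset(0,1)$. In all other slots, $K_t=0$.

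A nontrivial character of $\mathbb Z_\ell^b$ corresponds to a nonconstant polynomial $p(t)=\sum_{j=1}^bc_jt^j$ over $\mathbb Z_\ell$. The corresponding Fourier coefficient of $(U_1,\dots,U_b)$ has squared modulus

$$\prod_{t\text{ idle}}\Big(1-4\rho(1-\rho)\sin^2\frac{\pi p(t)}{\ell}\Big).$$

Since $\ell$ is prime, $p$ takes each value at most $b$ times. So at most $\kappa\ell/4+b$ slots have $p(t)$ within distance $\kappa\ell/(8b)$ of $0$ modulo $\ell$. For large $k$, at least $\kappa\ell/2$ idle slots therefore have $|\sin(\pi p(t)/\ell)|\ge\kappa/(4b)$.

Every nontrivial Fourier coefficient thus has modulus at most $e^{-c\ell/b^2}$. By Fourier inversion, the total variation distance is at most $\ell^be^{-c\ell/b^2}$, which is negligible. ∎

The extraction frames affect later decisions only through (3). We may therefore treat these numbers as exactly independent and uniform. For large $k$, the following facts hold.

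**(a) Batches are representative.** Given the past, a batch of size $m$ uses distinct, independently chosen slots. For any channel $n$, let $p_j$ be the probability that $n$ is idle in the $j$th of these slots. The law of $U\bmod h$ is within $h/\ell\le1/m$ of uniform, and the $m$ blocks omit fewer than $m$ slots. So the average $\bar p$ of the $p_j$ is within $1/m+m/\ell$ of the frame's idle fraction. All batches have $\sqrt k\le m\le k^3$, and hence

$$|\bar p-\theta_n|\le2\eta.\tag{10}$$

**(b) Estimates are accurate.** By Hoeffding's inequality, whole-frame estimates are within $2\eta$ of the limits, and survey estimates are within $3\eta$, except with negligible probability. In particular, every survey returns $A^*$. Pilot estimates are within $3\eta$ except with probability $O(e^{-c\sqrt k})$.

**(c) Interference is detected correctly.** In steps 1 and 6, every user stays on one channel for a whole frame. If a user shares channel $n$ with $r$ others, the terms $K_t-aX_t$ are independent and bounded, with mean $a(\epsilon^r-1)s_n(t)$. Their sum has mean zero if $r=0$, and at most $-a^2\theta_N\ell/2$ otherwise. The probability of a wrong decision is $O(e^{-c\ell/k^2})$, which is negligible.

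**(d) Relays succeed.** In a relay frame, at least $\theta_N\ell/2$ slots deliver a packet independently, each with probability at least $a\epsilon^{M-1}$. A message of $O(\log k)$ bits is incomplete with negligible probability.

**(e) Tests are free of collisions.** In frame $(i,n,v)$, only user $i$ can leave home. No other user has home $n$, because every set containing $n$ assigns it to user $i$. Given the past, the observations of a test batch are therefore independent with laws $P_{p_j}$.

### B. Proof of Lemma 2

Sets change only to survey results, so the first claim follows from (b).

Now suppose that some starting set is wrong. Outside a negligible event, the epoch ends correctly whenever a user with a wrong set is flagged. Indeed, its survey returns $A^*$, so it becomes a caller. It then visits every other user's home in step 6. By (b)–(d), all users adopt $A^*$ in step 7. It remains to bound the probability that no user with a wrong set is flagged.

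*Case 1: Two sets $A_i\ne A_j$ intersect.* Take $n\in A_i\setminus A_j$. In the check frames indexed by $n$, the two sets are rotated separately through all possibilities. In one of these frames, users $i$ and $j$ have the same home. By (c), both are flagged except with negligible probability, and at least one of them has a wrong set.

*Case 2: Any two sets are equal or disjoint.* There are at least $M$ pairs $(i,n)$ with $n\in A^*\setminus A_i$. If all sets are equal, some channel of $A^*$ is missing from all $M$ of them. Otherwise two sets are disjoint, and each of the $M$ channels of $A^*$ is missing from at least one of the two.

Fix $M$ such pairs. Each user involved holds a channel outside $A^*$. By (b), its value of $y$ is at most $\theta_{M+1}+2\eta$ except with negligible probability. Condition on such an outcome of step 1.

Consider a test batch for one of these pairs, and write $x=x_n$. The function

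$$\varphi(p)=\sum_oP_p(o)\frac{P_x(o)}{P_y(o)}$$

is affine and nonnegative on $[0,1]$. It satisfies $\varphi(y)=1$, and $\varphi(x)\ge1$ by the Cauchy–Schwarz inequality. As $x<y$, it follows that $\varphi(p)\le1$ for $p\ge y$.

By (10), $\bar p\ge\theta_M-2\eta\ge y$. By (e) and the inequality of arithmetic and geometric means, the conditional mean of the batch's likelihood ratio is

$$\prod_j\varphi(p_j)\le\varphi(\bar p)^m\le1.$$

Thus the product of these ratios, over all batches taken for the $M$ pairs, has mean at most one. If the relays succeed and none of these users is flagged, each of the $M$ sums $L_n$ reaches $k$. The product is then at least $e^{Mk}$. By Markov's inequality, this has probability at most $e^{-Mk}$. ∎

### C. Proof of Lemma 3

Write $G_n=G(\theta_n,\theta_M)$. By (b)–(d), except with probability $O(e^{-c\sqrt k})$, all relays succeed, nobody is flagged in step 1, and every user has

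$$|y-\theta_M|\le2\eta,\qquad \theta_M\le\theta_w\le\theta_M+4\eta,\qquad |x_n-\theta_n|\le3\eta\quad(n>M).$$

For such estimates, the terms added to $L_n$ are bounded and $\hat G_n=G_n+O(\eta)$. Since $P_p$ is affine in $p$, (10) shows that the mean of these terms, averaged over a batch, is also $G_n+O(\eta)$.

The first batch has size $k/G_n+O(\eta k)$. By Hoeffding's inequality, it leaves $L_n=k+O(\eta k)$ except with probability $O(e^{-ck})$. The second batch then has size $m_n$ between $\sqrt k$ and $O(\eta k)$. For small $\eta$, it adds at least $m_n\hat G_n/2\ge(k-L_n)^+$ to $L_n$, except with probability $O(e^{-c\sqrt k})$.

Consequently, with probability $1-O(e^{-c\sqrt k})$, nobody is flagged and each user spends $k/G_n+O(\eta k)$ test slots on each channel $n>M$.

We now count the regret, first crediting all delivered packets and then subtracting the control packets. A slot in which everybody is at home has zero expected regret, because the homes cover $A^*$. Any other slot contributes at most $M$ in absolute value.

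- **Tests.** By (10) and (e), a batch of size $m$ on channel $n$, taken from home $w$, has conditional expected regret $am(\theta_w-\theta_n+O(\eta))$. Test batches never exceed $k^2$ slots, so the exceptional events contribute $o(1)$. The total over users, channels and passes is
$$M\sum_{n>M}\frac{(\mu_M-\mu_n)k}{G_n}+O(\eta k)=MC(\Theta)k+O(\eta k).$$
- **Pilots and relays.** Pilots use $O(\sqrt k)$ slots, and $O(\log k)$ control packets are delivered.
- **Surveys.** These use $O(k^3)$ slots and occur with probability $O(e^{-c\sqrt k})$, so they contribute $o(1)$.
- **Alarms.** A caller arises only from an incorrect survey. This has negligible probability, so alarms contribute $o(1)$.

This proves the first claim. The same count shows that the expected number of slots spent away from home, plus the number of delivered control packets, is $O(k)$. This proves the second. ∎
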